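# Short Proofs for Adaptive Wage Setting

Claude

*Autonomous unpublished manuscript*

### When the $K^{2/3}$ Rate Holds, and When It Fails

**Abstract**

The main theorem of [Gonzalez Perez, 2023] asserts that a monopsonist running Tempered Exp3 has regret $\mathcal O(K^{2/3}\log^{1/3}K)$ on any sequence of $K$ workers, and that no policy can guarantee $o(K^{2/3})$. The upper bound is false as stated: every policy can be forced into regret $K/8$. We give a short proof of a corrected theorem for the same algorithm, the same tuning and arbitrary sequences. The correction is one explicit term, whose coefficient cannot be reduced and which vanishes when each worker produces at least their reservation wage. We also give a short proof of the lower bound at full strength, using only such workers.

**Key Words:** Online Learning, Adverse Selection, Monopsony, Exponential Weights, Hannan Consistency

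## 1 Introduction

A firm offers wages to successive workers. It sees whether each offer is accepted, and it sees productivity only after hiring. [Gonzalez Perez, 2023], henceforth GP, calls this the generalised monopolist problem (GMP). Its central result consists of an upper bound on regret (GP Theorem 3, with the stochastic version in Theorem 4) and a matching lower bound (GP Theorem 5, with the adversarial version in Corollary 6).

**Contribution to the Literature.** We do not prove the upper bound as printed, because it is false. Section 4 gives a counterexample with two worker types and locates the faulty step. Theorem 7 shows that no other algorithm can rescue the statement. We prove the following instead.

- **Upper bound.** On every sequence, GP's bound holds after adding a term $\Delta_B$, the net loss from workers who are hired only because a wage was rounded up (Theorem 3). No correction is needed if gains from trade are nonnegative, if the benchmark is the best grid wage, or if workers are iid and reservation wages have bounded density (Corollary 4).
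- **Lower bound.** GP's lower bound holds at full strength, with an explicit constant, even under nonnegative gains from trade (Theorem 6).

The upper bound follows from a single one-period inequality for a triangular matrix. It needs no surrogate welfare function, no separate analysis of demand and productivity estimates, and no compatibility conditions on the tuning constants. The lower bound uses three worker types and one textbook inequality. It dispenses with the Embedding Lemma, the Simulation Lemma and the imported change-of-measure claim (GP Lemma 11). We use no result of GP.

**Paper Structure.** Section 2 fixes the model and Section 3 credits earlier work. Section 4 studies rounding, Section 5 states the bounds and Section 6 concludes. The three theorems are proved in the Appendix.

## 2 Set-Up, Notation and Regret

**Set-Up.** Fix $\lambda\in[0,1)$. The GMP is the case $\lambda>0$. Worker $i$ has productivity $u_i\in[0,1]$ and reservation wage $v_i\in[0,1]$. A wage $x\in[0,1]$ yields welfare

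$$
\begin{aligned}
S_i(x)&=\mathbb 1(x\ge v_i)\big(u_i-x+\lambda(x-v_i)\big)\\
&=\mathbb 1(x\ge v_i)\big(u_i-v_i-(1-\lambda)(x-v_i)\big).
\end{aligned}\tag{1}
$$

The bracket equals $u_i$ minus a convex combination of $x$ and $v_i$, so $|S_i|\le1$. We call $u_i-v_i$ the *gain from trade*.

After offering $x_i$, the firm observes $J_i=\mathbb 1(x_i\ge v_i)$, and also $u_i$ if $J_i=1$. A *policy* chooses $x_i$ as a measurable function of earlier observations and of a random seed that is independent of the workers.

**Regret.** Realised and expected regret are

$$
R_K=\sup_{x\in[0,1]}\sum_{i=1}^K S_i(x)-\sum_{i=1}^K S_i(x_i),\qquad \mathcal R_K=\mathbb E[R_K].
$$

In the *adversarial* environment the workers form a fixed sequence. In the *stochastic* environment they are iid. There we write $W(x)=\mathbb E[S_1(x)]$ and also consider

$$
\overline{\mathcal R}_K=\sum_{i=1}^K\mathbb E\Big[\sup_xW(x)-W(x_i)\Big]\le\mathcal R_K .
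$$

We bound $\mathcal R_K$ from above and $\overline{\mathcal R}_K$ from below, so the results cover both conventions. By conditioning on the workers, an adversarial upper bound gives a stochastic one, and a stochastic lower bound holds for some fixed sequence in the support.

A policy is *Hannan consistent* on an infinite sequence if $\limsup_K R_K/K\le0$ almost surely. GP writes an equality here. We use the customary inequality, since regret can be negative.

## 3 Literature Review

Tempered Exp3 and the matching $K^{2/3}$ bounds for welfare maximisation are due to [Cesa-Bianchi et al., 2025], and GP adapts both proofs from a draft of that paper. Our upper bound condenses this line of argument. Its engine remains the exponential-weights potential of [Auer et al., 2002], applied on a price grid as in [Kleinberg and Leighton, 2003]. [Jin, 2026] uses a related second-moment calculation for bilateral trade.

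Our $K^{2/3}$ lower bound, like GP's, has two competing actions and a costly third action that distinguishes them. This is the revealing-action pattern of [Cesa-Bianchi and Lugosi, 2006], used for prices in [Cesa-Bianchi et al., 2021]. Closing such an argument with the Bretagnolle–Huber inequality follows the treatment of partial monitoring in [Lattimore and Szepesvári, 2020].

At $\lambda=0$ the model is a first-price auction with unknown valuations and bandit feedback. For that problem, [Cesa-Bianchi et al., 2024] prove a linear lower bound in general (their Theorem 1) and a $K^{2/3}$ rate under smoothness. **The construction and counting argument in Theorem 7(a) are theirs.** We adapt them to every $\lambda$ and to a single infinite sequence, and observe that they contradict GP's upper bound. Our Lemma 2 is a pathwise, signed relative of their discretisation lemma.

## 4 Adverse Selection on a Grid

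GP's algorithm only offers the wages $w_b=b/B$, for $b=0,\dots,B$, where $B$ is a positive integer.

**Example 1.** *Failure of GP Theorems 3 and 4.* Put $z=\frac12+\frac1{8B}$ and $z'=\frac12+\frac1{4B}$. Let workers be iid, equal to $(u,v)=(1,z)$ or $(0,z')$ with probability $\frac12$ each.

No grid wage lies in $[z,z']$, so each grid wage attracts neither type or both. By (1), its expected welfare is either $0$ or at most $\mathbb E[u-v]<0$. The wage $z$ attracts only the productive type and earns $(1-z)/2$. Every policy confined to the grid therefore has

$$
\overline{\mathcal R}_K\ge K\Big(\frac14-\frac1{16B}\Big)\ge\frac{3K}{16}.\tag{2}
$$

**The Faulty Step.** GP's equation (24) passes from "each worker has a nearly optimal grid wage" to "one grid wage is nearly optimal for the sum". In Example 1, however, one type requires rounding up and the other requires rounding down.

To repair the step, let $x^+$ be the smallest grid wage with $x^+\ge x$, and define

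$$
\Delta_B=\sup_{x\in[0,1]}\ \sum_{i:\ x<v_i\le x^+}(v_i-u_i).
$$

Taking $x=0$ shows that $\Delta_B\ge0$. If $u_i\ge v_i$ for all $i$, then $\Delta_B=0$.

**Lemma 2.** *Rounding.* For every sequence of workers,

$$
\sup_x\sum_{i=1}^K S_i(x)\le\max_b\sum_{i=1}^KS_i(w_b)+\frac{(1-\lambda)K}{B}+\Delta_B .
$$

*Proof:* By (1), the difference $S_i(x)-S_i(x^+)$ equals

- $(1-\lambda)(x^+-x)$ if $v_i\le x$,
- $v_i-u_i+(1-\lambda)(x^+-v_i)$ if $x<v_i\le x^+$,
- $0$ if $v_i>x^+$.

Sum over $i$ and use $x^+-x\le1/B$. $\square$

## 5 Bounds on Adaptive Wage Setting

### 5.1 The Algorithm

For worker $i$, define the triangular matrix

$$
M_i(a,b)=\mathbb 1(w_a\ge v_i)\cdot
\begin{cases}
u_i-w_a & \text{if } b=a,\\
\lambda/B & \text{if } b>a,\\
0 & \text{if } b<a,
\end{cases}
\qquad 0\le a,b\le B.
$$

Offering $w_a$ reveals row $a$ of this matrix.

> **Algorithm 1.** Tempered Exp3, with parameters $B$, $\eta>0$ and $\gamma\in(0,1]$.
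>
> Start with $\widehat{\mathbb S}_{1b}=0$ for all $b$. In period $i=1,\dots,K$:
>
> 1. Set $q_{ib}=e^{\eta\widehat{\mathbb S}_{ib}}\big/\sum_{c}e^{\eta\widehat{\mathbb S}_{ic}}$ and $p_{ib}=(1-\gamma)q_{ib}+\gamma/(B+1)$.
> 2. Draw $a\sim p_i$ and offer $x_i=w_a$.
> 3. Set $\widehat{\mathbb S}_{i+1,b}=\widehat{\mathbb S}_{ib}+M_i(a,b)/p_{ia}$ for all $b$.

This is GP's Algorithm 1 with arms numbered from zero. Step 3 results from substituting its updates of $\widehat{\mathbb U}$ and $\widehat{\mathbb G}$ into its score $\widehat{\mathbb U}_{ib}-w_b\widehat{\mathbb G}_{ib}+\frac\lambda B\sum_{c<b}\widehat{\mathbb G}_{ic}$.

### 5.2 Upper Bounds on the Algorithm

**Theorem 3.** *Adversarial Upper Bound.* Fix any $c_1,c_2,c_3>0$. For $K\ge2$, run Algorithm 1 with

$$
\gamma=\min\Big\{1,\ c_1\Big(\frac{\log K}K\Big)^{1/3}\Big\},\qquad\eta=c_2\gamma^2,\qquad B=\lceil c_3/\gamma\rceil .
$$

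There is a constant $c_4$, depending only on $c_1,c_2,c_3$, such that for every sequence of workers

$$
\mathcal R_K\le c_4K^{2/3}(\log K)^{1/3}+\Delta_B .\tag{3}
$$

Against the best grid wage, the same bound holds without $\Delta_B$.

The idea is that column $b$ of $M_i$ sums to nearly $S_i(w_b)$, and that sampling one row estimates all the column sums cheaply. Diagonal entries may be large, but they are sampled in proportion to their weight. Off-diagonal entries may be sampled rarely, but they are small. The proof is in Appendix 7.1.

The coefficient of $\Delta_B$ in (3) cannot be replaced by a smaller constant. Indeed, Example 1 has $\mathbb E[\Delta_B]=Kz'/2=K(\frac14+\frac1{8B})$, which matches (2) to first order as $K\to\infty$.

**Corollary 4.** *Recovery of the Original Rate.* Algorithm 1 has $\mathcal R_K=\mathcal O(K^{2/3}\log^{1/3}K)$ in each of these cases:

1. The workers form any sequence with $u_i\ge v_i$ for all $i$.
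2. The workers are iid with $u_i\ge v_i$ almost surely.
3. The workers are iid and $v_i$ has a density bounded by $D$. Here the constant also depends on $D$.

*Proof:* In the first two cases $\Delta_B=0$. In the third, let $N_b$ count the workers with $w_{b-1}<v_i\le w_b$. Then $\Delta_B\le\max_bN_b$, $\mathbb E[N_b]\le DK/B$ and $\sum_b\operatorname{Var}(N_b)\le K$. Hence

$$
\mathbb E[\Delta_B]\le\frac{DK}B+\mathbb E\Big[\Big(\sum_b(N_b-\mathbb E[N_b])^2\Big)^{1/2}\Big]\le\frac{D\gamma K}{c_3}+\sqrt K.\qquad\square
$$

The first two cases still allow adverse selection. They include the designs $v=u/2$, $v=u/4$ and $v=u^2$ simulated in GP. A standard restarting device turns the bound in expectation into an almost sure statement.

**Corollary 5.** *Hannan Consistency.* There is a policy that is Hannan consistent on every sequence with $u_i\ge v_i$ for all $i$.

*Proof:* Run independent copies of Algorithm 1 on consecutive blocks of lengths $n=2,3,\dots$, each tuned to its own length. The realised block regrets $\rho_n$ are independent, with $|\rho_n|\le2n$ and $\mathbb E[\rho_n]\le c_4n^{2/3}(\log n)^{1/3}$. Since $\sum_n\operatorname{Var}(\rho_n)/n^4<\infty$, Kolmogorov's strong law gives $\limsup_N N^{-2}\sum_{n=2}^N\rho_n\le0$ almost surely. If the last block completed by period $K$ has length $N$, then $K\ge N^2/2$ and $R_K\le\sum_{n=2}^N\rho_n+2N$. $\square$

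### 5.3 Lower Bounds on the GMP

**Theorem 6.** *Matching Lower Bound.* Let $0<\lambda<1$. For every $K\ge1$ and every policy, there is a distribution on at most three worker types, all with $u\ge v$, for which

$$
\overline{\mathcal R}_K\ge\frac{\lambda(1-\lambda)}{384e}\,K^{2/3}.
$$

This gives GP's Theorem 5 and Corollary 6. Together with Corollary 4, it shows that Algorithm 1 is optimal up to a factor of order $(\log K)^{1/3}$ under nonnegative gains from trade.

In the proof (Appendix 7.2), the wages $0$ and $\frac12$ nearly tie. Only offers in $[\frac14,\frac12)$ carry information about which is better, and each such offer costs a constant.

Without restrictions on the workers, the problem is much harder.

**Theorem 7.** *Linear Regret in the Unrestricted Problem.* Let $0\le\lambda<1$.

(a) For every $K\ge1$ and every policy, some distribution on two worker types has $\overline{\mathcal R}_K\ge K/8$.

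(b) Given a policy $\pi_K$ for each horizon $K$, there is one infinite sequence of workers on which $\liminf_KR_K/K\ge1/8$ almost surely and $\liminf_K\mathcal R_K/K\ge1/8$.

The proof is in Appendix 7.3. Part (a) gives a second proof of GP's lower bound, with a constant independent of $\lambda$. Part (b) shows that GP Theorem 3 fails even if its constant may depend on the infinite sequence. It also shows that no policy is Hannan consistent on all sequences, contrary to GP Corollary 7.

## 6 Conclusion

The unrestricted GMP has minimax regret of order $K$, because a profitable worker can hide arbitrarily close to an unprofitable one. Under nonnegative gains from trade, the rate is $K^{2/3}$ up to a logarithmic factor, and GP's algorithm attains it unchanged. We have not determined whether the logarithm is necessary.

## 7 Appendix

### 7.1 Proof of Theorem 3: The Upper Bound

Since $\gamma K\le c_1K^{2/3}(\log K)^{1/3}$ and $1/B\le\gamma/c_3$, Lemma 2 reduces the theorem to a bound $\mathcal O(\gamma K)$ on expected regret against each grid wage. If $\gamma>\frac12$, the trivial bound $2K$ suffices. So let $\gamma\le\frac12$. Then

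$$
q_{ia}\le2p_{ia},\qquad \gamma(B+1)\le c_3+1,\qquad \frac{\eta}{p_{ia}}\le\frac{\eta(B+1)}\gamma\le L:=c_2(c_3+1).
$$

**Two Matrix Estimates.** The interval $[v_i,w_b)$ contains exactly $\lfloor B\max(w_b-v_i,0)\rfloor$ grid wages. Therefore

$$
S_i(w_b)-\frac\lambda B\le\sum_aM_i(a,b)\le S_i(w_b).\tag{4}
$$

Each column has a diagonal entry of absolute value at most $1$, and $B$ other entries in $[0,1/B]$. Therefore

$$
\sum_{a,b}q_{ib}\frac{M_i(a,b)^2}{p_{ia}}\le\sum_b\frac{q_{ib}}{p_{ib}}+B\cdot\frac1{B^2}\cdot\frac{B+1}\gamma\le2(B+1)+\frac2\gamma\le\frac{2(c_3+2)}\gamma .\tag{5}
$$

**One Period.** Let $\Phi_i=\eta^{-1}\log\sum_be^{\eta\widehat{\mathbb S}_{ib}}$, and let $\mathbb E_i$ denote expectation given the periods before $i$. We use $\log y\le y-1$ and Taylor's bound $e^t\le1+t+e^Lt^2/2$ for $t\le L$. They give

$$
\begin{aligned}
\mathbb E_i[\Phi_{i+1}-\Phi_i]
&=\frac1\eta\sum_ap_{ia}\log\sum_bq_{ib}\,e^{\eta M_i(a,b)/p_{ia}}\\
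&\le\sum_{a,b}q_{ib}M_i(a,b)+\frac{e^L\eta}2\sum_{a,b}q_{ib}\frac{M_i(a,b)^2}{p_{ia}}\\
&\le\mathbb E_i[S_i(x_i)]+C\gamma,
\end{aligned}\tag{6}
$$

where $C=2+c_2(c_3+2)e^L$. The last line uses (4) and (5), and then replaces $q_i$ by $p_i$ in $\sum_bq_{ib}S_i(w_b)$. This costs at most $\|p_i-q_i\|_1\le2\gamma$, because $|S_i|\le1$.

**Summing Over Periods.** We have $\Phi_1=\eta^{-1}\log(B+1)$ and $\Phi_{K+1}\ge\widehat{\mathbb S}_{K+1,b}$ for every $b$. Moreover, $\mathbb E[\widehat{\mathbb S}_{K+1,b}]=\sum_i\sum_aM_i(a,b)$. Summing (6) and applying the left half of (4) yields

$$
\sum_{i=1}^KS_i(w_b)-\mathbb E\Big[\sum_{i=1}^KS_i(x_i)\Big]\le\frac{\log(B+1)}\eta+\frac{\lambda K}B+C\gamma K .
$$

The last two terms are $\mathcal O(\gamma K)$. So is the first, because $1/\eta=\gamma K/(c_2c_1^3\log K)$ and $B+1=\mathcal O(K^{1/3})$. $\square$

### 7.2 Proof of Theorem 6: The Matching Lower Bound

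We use the chain rule for relative entropy and two standard inequalities. For Bernoulli laws, $\log y\le y-1$ gives $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$. For probability measures $P,Q$ and any event $A$, the Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] states that

$$
P(A)+Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{7}
$$

**Two Populations.** Put $\beta=(1-\lambda)/24$ and $\epsilon=\beta K^{-1/3}$. Every worker has productivity $\bar u=1-\lambda(1+\beta)/2$, which lies in $[\frac12,1]$. In population $\pm$, the reservation wage is

$$
0,\quad\tfrac14,\quad\tfrac12\qquad\text{with probabilities}\qquad\tfrac12,\quad\beta\pm\epsilon,\quad\tfrac12-\beta\mp\epsilon .
$$

In particular $u\ge v$ always. By (1), expected welfare $W_\pm$ is nonincreasing on each of $[0,\frac14)$, $[\frac14,\frac12)$ and $[\frac12,1]$. At the left endpoints,

$$
\begin{aligned}
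W_\pm(0)&=\tfrac{\bar u}2,\\
W_\pm(\tfrac14)&=\tfrac{\bar u}2-3\beta+(\beta\pm\epsilon)(\bar u-\tfrac14)\le\tfrac{\bar u}2-\beta,\\
W_\pm(\tfrac12)&=\bar u-\tfrac12+\tfrac\lambda4(1+\beta\pm\epsilon)=\tfrac{\bar u}2\pm\tfrac{\lambda\epsilon}4 .
\end{aligned}
$$

Thus an offer below $\frac12$ loses at least $\lambda\epsilon/4$ in population $+$, and an offer of $\frac12$ or more loses at least $\lambda\epsilon/4$ in population $-$. An offer in $[\frac14,\frac12)$ loses at least $\beta$ in both.

**The Cost of Information.** Let $rK^{2/3}$ be the larger of the policy's two values of $\overline{\mathcal R}_K$. Let $P_\pm$ be the law of the seed and $(J_1,\dots,J_K)$. These variables determine all offers, since productivity is the same constant in both populations.

Let $N$ count the offers in $[\frac14,\frac12)$, so that $\beta\,\mathbb E_-[N]\le rK^{2/3}$. Such offers are accepted with probability $\frac12+\beta\pm\epsilon\in[\frac12,\frac7{12}]$. Every other offer has the same acceptance probability in both populations. By the chain rule,

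$$
\mathrm{KL}(P_-\|P_+)\le\frac{(2\epsilon)^2}{\frac7{12}\cdot\frac5{12}}\,\mathbb E_-[N]\le17\epsilon^2\,\frac{rK^{2/3}}\beta=17\beta r\le r .
$$

**The Cost of Ignorance.** Adding the two regrets and applying (7) in each period,

$$
2rK^{2/3}\ge\frac{\lambda\epsilon}4\sum_{i=1}^K\Big(P_-(x_i\ge\tfrac12)+P_+(x_i<\tfrac12)\Big)\ge\frac{\lambda\beta}8K^{2/3}e^{-r}.
$$

So either $r\ge1$ or $r\ge\lambda\beta/(16e)$. In both cases $r\ge\lambda(1-\lambda)/(384e)$. $\square$

### 7.3 Proof of Theorem 7: Linear Regret

**A Hidden Window.** Draw $z$ uniformly from $[\frac12,\frac34]$, and independently draw fair coins $u_i\in\{0,1\}$. Put $v_i=z+(1-u_i)\delta_i$, where the numbers $0<\delta_i\le4^{-i-1}$ are chosen below. Given $z$, equation (1) shows that the expected welfare of wage $x$ in period $i$ is

- $0$ if $x<z$,
- at most $(1-z)/2\le\frac14$ if $z\le x<z+\delta_i$, and exactly $(1-z)/2$ at $x=z$,
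- at most $\frac12-z\le0$ if $x\ge z+\delta_i$.

Let $A_i$ be the event $z\le x_i<z+\delta_i$. Each period has three possible observations: rejection, productivity $0$ or productivity $1$. For a fixed seed, $x_i$ therefore belongs to a set of at most $3^{i-1}$ wages, and this set does not depend on $z$. Each of these wages falls in the window with probability at most $4\delta_i$. Hence

$$
\mathbb P(A_i)\le3^{i-1}\cdot4\delta_i\le\tfrac14\big(\tfrac34\big)^{i-1}.\tag{8}
$$

**Part (a).** Take $\delta_i=4^{-K-1}$ for all $i\le K$, so that the workers are iid given $z$. On average over $z$, the wage $z$ earns $\mathbb E[1-z]/2=\frac3{16}$ per period. The policy earns at most $\mathbb P(A_i)/4\le\frac1{16}$ in period $i$. Some value of $z$ therefore gives $\overline{\mathcal R}_K\ge K/8$.

**Part (b).** Take $\delta_i=4^{-i-1}$ and run each $\pi_K$ on the first $K$ workers. Given $z$, the seed and the earlier coins, the difference $S_i(z)-S_i(x_i)$ has mean at least $\frac18-\frac14\mathbb 1(A_i)$. Consequently

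$$
R_K\ge\frac K8-\frac{H_K}4+Y_K,
$$

where $H_K$ counts the events $A_i$ that occur under $\pi_K$, and $Y_K$ is a sum of $K$ martingale differences bounded by $4$ in absolute value.

Azuma's inequality gives $\mathbb P(Y_K<-t)\le e^{-t^2/(32K)}$ for $t>0$. Using this and (8),

$$
\mathbb P(Y_K<-K^{2/3})\le e^{-K^{1/3}/32},\qquad \mathbb P(H_K>K^{2/3})\le\sum_{i>K^{2/3}}\tfrac14\big(\tfrac34\big)^{i-1}.
$$

Both bounds are summable in $K$, so the Borel–Cantelli lemma gives $\liminf_KR_K/K\ge\frac18$ almost surely. By Fubini's theorem, some realisation of $(z,u_1,u_2,\dots)$ has this property for almost all seeds. Fix the corresponding sequence of workers. Since $|R_K|/K\le2$, Fatou's lemma gives $\liminf_K\mathcal R_K/K\ge\frac18$ on that sequence. $\square$
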